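# Constructing Options for Almost-Linear-Time Planning in Reversible Stochastic Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that options can remove almost all dependence of planning on the horizon, even when the cost of finding them is counted. Consider a discounted Markov decision process with $n$ states, $m$ transitions and arbitrary bounded rewards, in which every possible transition can be repeated or undone in bounded expected time. Fix $\delta>0$ and an accuracy relative to the range of values. Once the horizon exceeds a constant multiple of $\log n$, we construct $O(n^{1+\delta})$ options, each with one start state and one end state, with which a *constant* number of value iterations suffices for every assignment of terminal values. The construction, and the computation of a near-optimal stationary policy, take time $m^{1+\delta}$ up to factors polylogarithmic in $n$ and the horizon. The underlying fact is that a near-optimal agent can choose all its subgoals before seeing any random outcome. We also find the horizon at which reusable options begin to help. If $\tau$ is the time needed to recover from noise, this horizon is $\Theta(\tau\log n)$ in the worst case.

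## 1 Introduction

Precup, Sutton and Singh [16] showed that models of options can replace models of primitive actions in dynamic programming. In noisy gridworlds, they observed that options chosen without knowledge of the goal accelerate value iteration. Their theorems establish correctness. The speedup, its transfer across tasks and the discovery of good options were left to experiment and to further research.

Much has since been learned about these questions. Hauskrecht et al. [9] guarantee near-optimality with a number of macro-actions exponential in the number of exits of a region. Silver and Ciosek [18] build options by recursive composition and prove convergence. Mann, Mannor and Precup [13] bound the convergence rate in terms of the duration and quality of the options. Jinnai et al. [11] show that choosing the best options is NP-hard, and note that their approximation algorithms cost more than solving the original problem.

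Closest to our approach are planners that treat travel between subgoals as deterministic [4, 10, 12]. In particular, Isaza et al. [10] construct such a hierarchy for shortest path problems in linear time. They bound its loss by the mismatch between the abstraction and an optimal policy, but do not guarantee that the mismatch is small. Noise is a real obstacle here. The standard rules for combining values across goals [14] and through subgoals [15] assume deterministic dynamics, and the latter overestimates values otherwise [7]. General-purpose solvers need no such assumption, but their running time bounds are polynomial in the horizon [17] or at least quadratic in the number of states [5].

In this paper we show that any environment whose noise can be corrected is nearly deterministic on a logarithmic time scale (Section 4). For reversible environments, we use this to construct a small set of options that serves all tasks, and to solve the problem in almost-linear time (Section 5). The transition graph is arbitrary and need have no rooms, bottlenecks or low-dimensional structure. Finally, we show that the logarithmic time scale cannot be shortened (Section 6).

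Three tools are borrowed. Expansions in distance-shaped functions come from max-plus methods for deterministic control [1, 3]. The soft maximum is the usual potential in prediction with experts [6]. Region growing [2] and the scale-by-scale construction of shortcuts [8] come from graph algorithms.

## 2 The MDP Framework

We consider a Markov decision process (MDP) with a set $S$ of $n\ge2$ states, finitely many actions and rewards $r(s,a)\in[0,1]$. There are $m$ triples $(s,a,s')$ of positive probability. The discount rate is $\gamma\in[1/2,1)$, and $\Gamma=1/(1-\gamma)$ is the *horizon*. With $Y$ denoting the random outcome of $a$ in $s$, the Bellman operator is
$$(Tf)(s)=\max_a\,\{r(s,a)+\gamma Ef(Y)\}.$$
We often use the inequality
$$\gamma^tv\ge v-t\qquad(v\le\Gamma,\ t=0,1,\dots).\tag{1}$$

A *task* is a function $g:S\to[0,\Gamma]$. The agent collects rewards as usual, and may stop at any time to receive $g$ of its current state. The optimal value $V_g^*$ is the unique solution of $V=\max(g,TV)$. The task $g=0$ is the ordinary MDP. Taking $r=0$ and $g=\Gamma\mathbf 1_y$ gives the goal-reaching tasks of [16], rescaled. Values lie in $[0,\Gamma]$, so we measure errors as fractions of $\Gamma$.

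Two standard facts follow from monotonicity and contraction. If $f\ge\max(g,Tf)$, then $f\ge V_g^*$. If $f\le\max(g,Tf)$, then the policy that is greedy for $f$ has value at least $f$.

Let $D(x,y)$ be the least expected time to reach $y$ from $x$, which we assume finite. It satisfies the triangle inequality, and $D(s,y)\le1+ED(Y,y)$ for every action.

The MDP has *recovery time* $\tau\ge1$ if any two independent outcomes $Y,Y'$ of the same action in the same state satisfy
$$D(Y,Y')\le\tau\ \text{ almost surely},\qquad E\,D(Y,Y')^2\le\tau.$$
In that case, any $f$ with $f(y)-f(x)\le C\,D(x,y)$ for all $x,y$ satisfies
$$|f(Y)-Ef(Y)|\le C\tau,\qquad \operatorname{Var}f(Y)=E\big(f(Y')-f(Y)\big)_+^2\le C^2\tau.\tag{2}$$

Call two distinct states adjacent if some action can lead from one to the other. Let $d$ be the distance in this undirected graph, and $B(x,\rho)$ the closed ball. The MDP is *$\sigma$-reversible* if $D(x,y)\le\sigma$ for all adjacent $x,y$, in both orders. This is a condition on control, unrelated to detailed balance. It implies that $d\le D\le\sigma d$ and that the MDP has recovery time $4\sigma^2$.

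## 3 Options and Their Models

An option is a possibly randomized and history-dependent way of acting, together with a rule for terminating. Its prediction in a start state consists of the expected discounted reward $r_o$ and the discounted distribution $\mathbf p_o$ of its final state [16].

A *library* $\mathcal O$ assigns a set $\mathcal O_s$ of options to each state. Its *size* is $\sum_s|\mathcal O_s|$. A library may depend on the dynamics, $r$ and $\gamma$, but not on the task. Value iteration with the library is
$$V_0=g,\qquad V_{h+1}(s)=\max\Big\{g(s),\ \max_{o\in\mathcal O_s}(r_o+\mathbf p_o\cdot V_h)\Big\}.$$
The iterates are nondecreasing and never exceed $V_g^*$.

A *point option* [11] starts in one state $x$ and terminates, with probability one, in one state $y$. Its state prediction is then a number $p_o$. We allow the empty option when $x=y$.

It will be enough to know a pessimistic model of such an option. A *jump* $(x,y,t,w)$ has an integer *duration* $t\ge0$ and a *weight* $w$. It is *valid* if some point option from $x$ to $y$ satisfies
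$$r_o+p_ov\ge w+\gamma^tv\qquad\text{for all }v\in[0,\Gamma].$$
Valid jumps are non-overpromising in the sense of [16]: if $0\le U\le V_g^*$, then $w+\gamma^tU(y)\le V_g^*(x)$.

**Lemma 1 (Valid Jumps).**

*(a) If $(x,y,t,w)$ and $(y,z,t',w')$ are valid, so is their composition $(x,z,t+t',w+\gamma^tw')$.*

*(b) If $f\le-D(\cdot,y)$, then $(x,y,t,(T^tf)(x))$ is valid.*

*(c) If $(x,y,t,w)$ is valid and $0\le t'\le t$, then $(x,y,t',w-(t-t'))$ is valid.*

*Proof.* For (a), run the two options in turn. The value $r_{o'}+p_{o'}v$ of the second lies in $[0,\Gamma]$, so the inequality for the first applies to it.

For (b), follow for $t$ steps a policy attaining $T^tf$, and then go to $y$ as fast as possible. If the second phase starts in $X$, it is worth at least $v-D(X,y)\ge v+f(X)$, by (1).

Part (c) follows from (1). □

## 4 Planning with Subgoals

In a deterministic environment, $T$ commutes with pointwise maxima. In this section we show that it nearly does so in any MDP with recovery time $\tau$, provided the functions are regular enough. Reversibility is not needed.

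For $C\ge1$, call $f$ *$C$-tame* if $Tf\le\gamma f+C$. Each $V_g^*$ is $1$-tame, since $TV_g^*\le V_g^*\le\gamma V_g^*+1$. If $c\ge0$ and $Ef(Y)\le f(s)+c$ for all states and actions, then $f$ is $(c+1)$-tame. This covers $-cD(\cdot,y)$ and $-cd(\cdot,y)$.

**Lemma 2 (Tame Functions).** *If $f$ is $C$-tame, so are $Tf$ and $f$ plus any constant. Moreover, $\gamma f(y)-\gamma f(x)\le C\,D(x,y)$ for all $x,y$.*

*Proof.* The claim about constants follows from $T(f+c)=Tf+\gamma c$. Next,
$$T(Tf)\le T(\gamma f+C)=\max_a\{\gamma(r+\gamma Ef)+(1-\gamma)r\}+\gamma C\le\gamma Tf+C.$$
Since $r\ge0$, the expected increase of $\gamma f$ in one step is at most $C$. Optional stopping along the fastest policy from $x$ to $y$ gives the last claim. □

For $\theta>0$, write $\operatorname{smax}_iu_i=\theta^{-1}\ln\sum_{i=1}^Ne^{\theta u_i}$. This lies between $\max_iu_i$ and $\max_iu_i+\theta^{-1}\ln N$.

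**Lemma 3 (Soft Maximum).** *Let $f_1,\dots,f_N$ be $C$-tame, let $0<\epsilon\le1$, and put $\theta=\epsilon/(C^2\tau)$. Then*
$$T(\operatorname{smax}_if_i)\le\operatorname{smax}_i(Tf_i)+\epsilon.$$

*Proof.* Fix a state and an action, and let $Z_i=\gamma f_i(Y)$. By Lemma 2 and (2), $\theta|Z_i-EZ_i|\le1$ and $\operatorname{Var}Z_i\le C^2\tau$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$Ee^{\theta Z_i}\le e^{\theta EZ_i}(1+\theta^2C^2\tau)\le e^{\theta(EZ_i+\epsilon)}.$$
Subadditivity of $u\mapsto u^\gamma$, followed by Jensen's inequality, gives
$$\gamma E\operatorname{smax}_if_i(Y)\le E\operatorname{smax}_iZ_i\le\operatorname{smax}_iEZ_i+\epsilon.$$
Add $r(s,a)$ and use $r(s,a)+EZ_i\le(Tf_i)(s)$. □

The first consequence is that the agent loses little by choosing its goal at the outset.

**Theorem 1 (Commitment to a Goal).** *Let $0<\epsilon\le1$. For tasks $g_1,\dots,g_N$ and $g=\max_ig_i$,*
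$$V_g^*\le\max_iV_{g_i}^*+\epsilon\Gamma+\epsilon^{-1}\tau\ln N.$$
*If $\Gamma\ge\epsilon^{-2}\tau\ln n$, there is a library of size at most $n^2(1+1/\epsilon)$ for which $V_1\ge V_g^*-3\epsilon\Gamma$ on every task.*

*Proof.* Let $F=\operatorname{smax}_iV_{g_i}^*+\epsilon\Gamma$, with $C=1$. Lemma 3 and the identity $1+\gamma\Gamma=\Gamma$ give $TF\le F$. Also $F\ge g$, so $F\ge V_g^*$.

For each $y$ and each multiple $v$ of $\epsilon\Gamma$ in $[0,\Gamma]$, take an optimal policy for the task $v\mathbf 1_y$. Make it an option that terminates when the policy stops, available wherever it does not stop at once. Given a task $g$, round it down to multiples of $\epsilon\Gamma$, obtaining $g'$. Then $V_1\ge\max_yV^*_{g'(y)\mathbf 1_y}\ge V_{g'}^*-2\epsilon\Gamma\ge V_g^*-3\epsilon\Gamma$. □

The agent can in fact commit to its whole route. Fix $0<\epsilon\le1/2$, a number $\kappa\ge2$, and integers $L,N$ such that
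$$L\ge\epsilon^{-2}(\kappa+1)^2\tau\ln(2N),\qquad N\ge\max_x|B(x,L)|.\tag{3}$$
One may always take $N=n$. For $d(x,y)\le L$, define
$$\varphi_y=-\kappa D(\cdot,y),\qquad w(x,y)=(T^L\varphi_y)(x).$$
The jump $(x,y,L,w(x,y))$ is valid by Lemma 1. An *itinerary* is a sequence of such jumps, each starting where the previous one ends. Its duration and weight are those of the composition.

Let $W_t(x,y)$ be the largest weight of an itinerary of duration $t$ from $x$ to $y$, or $-\infty$ if there is none. Since $\varphi_y\le0$, we have $W_t\le\Gamma(1-\gamma^t)$.

**Theorem 2 (Commitment to an Itinerary).** *Suppose that (3) holds and $L\le\epsilon\Gamma$. For every task $g$ and state $s$, there are $t,x,y$ with $d(x,y)\le L$ and*
$$V_g^*(s)\le W_t(s,x)+\gamma^t\big(g(y)-D(x,y)\big)+6\epsilon\Gamma.$$
*In particular, a sequence of point options fixed in advance is within $6\epsilon\Gamma$ of optimal.*

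*Proof.* Write $V=V_g^*$ and fix $x$. For $y\in B(x,L)$ and $0\le i\le L$, define
$$f_{y,i}=T^i\varphi_y+\gamma^iV(y),\qquad h_{y,i}=g(y)-2\gamma^iD(\cdot,y)+3i.$$
All these functions are $(\kappa+1)$-tame. They satisfy $Tf_{y,i}=f_{y,i+1}$ and $Th_{y,i}\le h_{y,i+1}$.

Let $F_i$ be $\epsilon i$ plus the soft maximum of the at most $2N$ functions with index $i$, using $C=\kappa+1$. By Lemma 3, $TF_i\le F_{i+1}$. On $B(x,L)$ we have $F_0\ge V$ and $F_i\ge g$. Since $V=\max(g,TV)$, induction shows that $V\le F_i$ on $B(x,L-i)$.

Take $i=L$. We have $\theta^{-1}\ln(2N)\le\epsilon L$ and $\gamma^L\ge1/2$, so
$$V(x)\le\max_{y\in B(x,L)}\max\big\{w(x,y)+\gamma^LV(y),\ \ g(y)-D(x,y)+3L\big\}+2\epsilon L.$$
Starting from $s$, apply this inequality repeatedly, moving to the maximizing $y$, until the second expression attains the maximum. The errors $2\epsilon L$ add up to at most
$$\frac{2\epsilon L}{1-\gamma^L}\le2\epsilon(L+\Gamma)\le3\epsilon\Gamma,$$
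and $3L\le3\epsilon\Gamma$. If the second expression never attains the maximum, stop when $\gamma^t\le\epsilon$ and take $y=x$. The last assertion follows from Lemma 1. □

## 5 Constructing the Options

Theorem 2 reduces planning to a deterministic problem. That problem can still have $n^2$ jumps, and its solutions can use about $\Gamma/L$ of them. In this section we reduce both numbers without ever writing it down. Running times count arithmetic operations, and the algorithms are given $\sigma$.

**Theorem 3 (Construction of Options).** *There is an absolute constant $c$ with the following property. Let the MDP be $\sigma$-reversible, let $k\ge1$ be an integer, and let $0<\epsilon\le1/2$. If $\Gamma\ge(\sigma/\epsilon)^{ck}\ln n$, there is a library of $O(kn^{1+1/k})$ point options such that, for every task $g$,*
$$V_g^*-\epsilon\Gamma\le V_H\le V_g^*,\qquad H=(\sigma/\epsilon)^{O(k)}.$$
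*A deterministic algorithm computes valid jumps for these options in time*
$$m^{1+1/k}\big(\sigma\epsilon^{-1}\ln(n\Gamma)\big)^{O(k)}.\tag{4}$$
*The same guarantee holds when the jumps are used in place of accurate models.*

**Theorem 4 (Planning in Almost-Linear Time).** *For a $\sigma$-reversible MDP with any horizon, and for any task, a deterministic stationary policy within $\epsilon\Gamma$ of optimal in every state can be computed in time (4). In particular, the time is $m^{1+o(1)}$ whenever $\sigma/\epsilon$ and $\ln\Gamma$ are $m^{o(1)}$.*

We now develop the proofs. Take $\tau=4\sigma^2$, $\kappa=6\sigma$, $N=n$, and the least $L$ allowed by (3). Thus $L=O(\sigma^4\epsilon^{-2}\ln n)$. If $d(x,y)\le L$, then $L$ steps from $x$ end within distance $2L$ of $y$, so
$$w(x,y)\ge-12\sigma^2L.\tag{5}$$

Suppose that $\sigma^2L\le\epsilon\Gamma$. In Theorem 2, append the jump from $x$ to $y$ to the itinerary. By (1) and (5), this costs at most $13\epsilon\Gamma$. Then cut the itinerary at the first time with $\gamma^t\le\epsilon$, if there is one, at a cost of at most $\epsilon\Gamma$. Hence, for every $g$ and $s$, there are $t$ and $y$ with
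$$V_g^*(s)\le W_t(s,y)+\gamma^tg(y)+20\epsilon\Gamma,\qquad t\le2\Gamma\ln(1/\epsilon).\tag{6}$$

We will reroute itineraries through selected states, called hubs. Each hub works at a scale where the graph around it grows slowly. For a weight function $\mu$ on states, $\mu(A)$ denotes its sum over $A$.

**Lemma 4 (Hubs).** *Let $\rho\ge1$ and $b\ge2$ be integers, and let $\mu(x)\ge1+\deg(x)$. In time $O(k\mu(S)^{1+1/k})$ one can find hubs $z$, radii $\rho_z\in\{\rho(3b)^i:0\le i<2k\}$, and for each state $y$ a hub $z(y)$ with $d(y,z(y))\le2\rho_{z(y)}$. The regions $R_z=B(z,3b\rho_z)$ satisfy*
$$\sum_z|R_z|\le2kn^{1+1/k},\qquad\sum_z\mu(R_z)\le2k\mu(S)^{1+1/k}.$$

*Proof.* Pick an unassigned state $z$ and grow the balls $B_i=B(z,\rho(3b)^i)$ by breadth-first search. Stop at the first $i$ for which
$$|B_{i+1}|\le n^{1/k}|B_i|\quad\text{and}\quad\mu(B_{i+1})\le\mu(S)^{1/k}\mu(B_i).$$
Each inequality fails for fewer than $k$ indices, so $i<2k$. Set $\rho_z=\rho(3b)^i$, assign to $z$ all unassigned states within distance $2\rho_z$, and repeat.

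Hubs of equal radius have disjoint balls $B(z,\rho_z)$. Summing the two inequalities over the hubs of each radius gives the bounds. The search from $z$ costs $O(k+\mu(R_z))$. □

Put $\lambda=2\sigma$. The *travel jump* $(x,y,0,-\lambda d(x,y))$ is valid by Lemma 1(b).

A *layer* consists of hubs as in Lemma 4, with $\rho$ a multiple of $L$, and a *table* for each hub $z$. The table lists valid jumps $(x,z,t_z,w_z(x))$ from states $x\in B(z,2t_z)$, where $t_z=b\rho_z$. Missing entries have weight $-\infty$. Write $\bar\rho=\rho(3b)^{2k}$. Every $t_z$ is a multiple of $\rho$ and is at most $\bar\rho/3$.

The layer has *loss* $\eta$ if, for all $x$ and $y$, with $z=z(y)$,
$$w_z(x)-\lambda d(z,y)\ge W_{t_z}(x,y)-\eta t_z.\tag{7}$$
The right side is finite only if $d(x,z)\le t_z+2\rho_z\le2t_z$.

A *hop* is a table jump to a hub $z$, followed by the travel jump to a state assigned to $z$. A *route* is a composition of hops.

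**Lemma 5 (Rerouting).** *Let a layer have loss $\eta\le1$, and let $W_t(x,y)$ be finite. Then there is a route from $x$ to $y$ with at most $t/\rho+1$ hops, duration in $[t,t+\bar\rho)$, and weight at least*
$$W_t(x,y)-\eta t-14\sigma^2\bar\rho.$$
*All endpoints of its jumps lie in $B(y,t+\bar\rho)$.*

*Proof.* Take a best itinerary and extend it into the past with jumps from $x$ to $x$. Cut pieces from its end: when the remaining part ends in $y'$, cut a piece of duration $t_{z(y')}$. Stop once the pieces have total duration $t+e\ge t$. Then $e<\bar\rho$, the earliest piece starts in $x$, and there are at most $t/\rho+1$ pieces.

By (5) and (1), the pieces together have weight at least
$$-12\sigma^2e+\gamma^eW_t(x,y)\ge W_t(x,y)-13\sigma^2e.$$
By (7), each piece can be replaced by a hop with the same endpoints and duration, at a total cost of at most $\eta(t+e)$. The itinerary stays in $B(y,t)$, and each hub used is within $2\rho_z\le\bar\rho$ of it. □

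The lowest layer is computed from the primitive actions.

**Lemma 6 (Bottom Layer).** *For any $b\ge2$ and any positive multiple $\rho$ of $L$, a layer of loss $8\sigma/b$ can be built in time $O(\bar\rho\,km^{1+1/k})$.*

*Proof.* Apply Lemma 4 with $\mu(x)$ equal to $1+\deg(x)$ plus the number of transitions out of $x$. Let
$$\psi_z=-\lambda d(\cdot,z),\qquad w_z=T^{t_z}\psi_z\ \text{ on }B(z,2t_z).$$
These jumps are valid by Lemma 1(b). Computing $T^i\psi_z$ on $B(z,3t_z-i)$ for all $i\le t_z$ costs $O(t_z\mu(R_z))$.

Each $f=T^i\psi_z$ is $(\lambda+1)$-tame, and $(\lambda+1)/\gamma\le\kappa$. Lemma 2 therefore gives $f\ge f(u)+\varphi_u$ for every state $u$. Hence
$$(T^Lf)(x)\ge w(x,u)+\gamma^Lf(u)\qquad\text{whenever }d(x,u)\le L.$$
Applying this along an itinerary gives $w_z(x)\ge W_{t_z}(x,y)-\lambda d(z,y)$. For $z=z(y)$ we have $2\lambda d(z,y)\le8\sigma\rho_z$, which proves (7). □

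Each higher layer is computed from the one below it.

**Lemma 7 (Next Layer).** *Given a layer with parameters $\rho,b$ and loss $\eta\le1$, one can build a layer with parameters $\rho'=\bar\rho$ and any $b'\ge2$, whose loss is $\eta+23\sigma^2/b'$. The time is $O\big((\bar\rho'/\rho)\,k^3m^{1+3/k}\big)$.*

*Proof.* Apply Lemma 4 with $\mu(x)=1+\deg(x)$, plus the size of the table of $x$ if $x$ is an old hub. Then $\mu(S)=O(km^{1+1/k})$.

Fix a new hub $q$. For $x\in R_q$ and multiples $i$ of $\rho$ with $0\le i<t_q+\bar\rho$, compute $u_0^q(x)=-\lambda d(x,q)$ and, for $i>0$,
$$u_i^q(x)=\max_z\Big\{w_z(x)+\gamma^{t_z}\max_{y\in R_q:\,z(y)=z}\big(u^q_{i-t_z}(y)-\lambda d(z,y)\big)\Big\}.\tag{8}$$
Here $z$ ranges over the old hubs in $R_q$ with $t_z\le i$, the map $z(\cdot)$ is the old assignment, and empty maxima are $-\infty$. The inner maximum does not depend on $x$. Each value of $i$ therefore costs $O(\mu(R_q))$, and there are at most $\bar\rho'/\rho$ values. Summing over $q$ gives the time bound.

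For $x\in B(q,2t_q)$, set
$$w_q(x)=\max_{t_q\le i<t_q+\bar\rho}\{u_i^q(x)-(i-t_q)\}.\tag{9}$$
By Lemma 1, the jumps $(x,q,i,u_i^q(x))$ and $(x,q,t_q,w_q(x))$ are valid.

Let $y$ be assigned to $q$, and let $W_{t_q}(x,y)$ be finite. The route given by Lemma 5 has all its endpoints within $t_q+\bar\rho+2\rho_q\le3t_q$ of $q$. So this route, followed by travel from $y$ to $q$, is among those considered in (8). Therefore
$$w_q(x)-\lambda d(q,y)\ge W_{t_q}(x,y)-\eta t_q-14\sigma^2\bar\rho-\bar\rho-8\sigma\rho_q.$$
Since $\bar\rho\le\rho_q=t_q/b'$, the last three losses total at most $23\sigma^2t_q/b'$. □

*Proof of Theorem 3.* Number the layers from the top, and put
$$b_j=j^2\lceil23\sigma^2/\epsilon\rceil,\qquad A_j=(3b_j)^{2k},\qquad\Lambda=\epsilon\Gamma/\sigma^2.$$
Let $J$ be the largest integer with $LA_1\cdots A_J\le\Lambda$. For $c$ large enough, the hypothesis on $\Gamma$ gives $J\ge1$, so (6) applies. Also $J\le\log_2\Gamma$.

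Build layer $J$ by Lemma 6, with $b=b_J$ and
$$\rho=L\big\lfloor\Lambda/(LA_1\cdots A_J)\big\rfloor<LA_{J+1}.$$
Build layers $J-1,\dots,1$ by Lemma 7, using $b_j$ for layer $j$. Every layer has loss at most $\epsilon\sum_jj^{-2}\le2\epsilon\le1$. The top layer has $\Lambda/2\le\bar\rho\le\Lambda$ and $\rho=\bar\rho/A_1$. The total time is
$$O\big(JLA_{J+1}^2k^3m^{1+3/k}\big)=m^{1+3/k}\big(\sigma\epsilon^{-1}\ln(n\Gamma)\big)^{O(k)}.$$

The library consists of the options behind the top layer's table jumps and its travel jumps from $z(y)$ to $y\ne z(y)$. Its size is at most $2kn^{1+1/k}+n$. Value iteration with these jumps is
$$U_0=g,\qquad U_{h+1}(x)=\max\Big\{g(x),\ \max_{(x,y,t,w)}\big(w+\gamma^tU_h(y)\big)\Big\}.$$
The iterates are nondecreasing, and validity gives $U_h\le V_h\le V_g^*$.

Fix $g$ and $s$, take $t,y$ from (6), and apply Lemma 5 to the top layer. The resulting route has at most
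$$H=\big\lceil8\sigma^2\epsilon^{-1}\ln(1/\epsilon)\,A_1\big\rceil+2=(\sigma/\epsilon)^{O(k)}$$
jumps. Its duration exceeds $t$ by less than $\bar\rho$. By (1),
$$U_H(s)\ge W_t(s,y)+\gamma^tg(y)-2\epsilon t-15\sigma^2\bar\rho\ge V_g^*(s)-\big(35+4\ln(1/\epsilon)\big)\epsilon\Gamma.$$
Running the construction with $(\epsilon/40)^2$ in place of $\epsilon$, and $3k$ in place of $k$, proves the theorem. □

The options of Theorem 3 call fastest policies between states as subroutines, and the construction does not compute those policies. To obtain an explicit policy without them, we pass the values down through the layers.

*Proof of Theorem 4.* It suffices to find $f\ge V_g^*-\epsilon\Gamma$ with $f\le\max(g,Tf)$, and to act greedily. If $\Gamma$ is below the threshold of Theorem 3, then $\lceil\Gamma\ln(1/\epsilon)\rceil$ primitive iterations from $g$ give such an $f$ within time (4). Otherwise, build the layers and compute $U_H$.

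Let $g\le U\le V_g^*$. Say that a layer *supports* $U$ if every state $x$ satisfies one of the following:

1. $U(x)=g(x)$;
2. $U(x)\le w_z(x)+\gamma^{t_z}U(z)$ for a hub $z$ of the layer;
3. $U(x)\le U(y)-\lambda d(x,y)$ for some $y\ne x$.

The top layer supports $U_H$. The *closure* of $U$ is $\max_y\{U(y)-\lambda d(\cdot,y)\}$, which Dijkstra's algorithm computes. It is $\lambda$-Lipschitz for $d$ and lies between $U$ and $V_g^*$. Taking the closure preserves support, because every state whose value rises satisfies condition 3. We start from the closure of $U_H$.

Suppose that $U$ is closed and supported by a layer above the bottom. Raise each $U(x)$ to the largest of the numbers $u_i^q(x)+\gamma^iU(q)$, over the hubs $q$ of this layer and all computed $i$, if that is larger. Use the old values $U(q)$ throughout, and let $U'$ be the closure of the result. Validity gives $U'\le V_g^*$. Terms with $i=0$ raise nothing, since $U$ is closed. For each finite term with $i>0$, equation (8) gives a hub $z$ of the layer below with
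$$u_i^q(x)+\gamma^iU(q)\le w_z(x)+\gamma^{t_z}U'(z).\tag{10}$$

Thus every state whose value rose satisfies condition 2 or 3 for the lower layer. At the other states, conditions 1 and 3 persist. If condition 2 held with hub $q$, then (9) and (1) give $U(x)\le u_i^q(x)+\gamma^iU(q)$ for some $i>0$, and (10) applies again. So the lower layer supports $U'$. Repeating this, we reach a closed $U\ge U_H$ supported by the bottom layer.

Let $\ell$ be the larger of $\lceil3\sigma^3\rceil$ and the longest duration in the bottom layer. Put $f_0=U$, $f_{i+1}=\max(U,Tf_i)$ and $f=f_\ell$. The $f_i$ are nondecreasing, and $f$ is the optimal value of stopping within $\ell$ steps with payoff $U$. If $f(x)>U(x)$, then $f(x)=(Tf_{\ell-1})(x)\le(Tf)(x)$.

Suppose instead that $f(x)=U(x)$. Under condition 1, $f(x)=g(x)$. Under condition 2, closedness gives $U\ge U(z)+\psi_z$, so
$$f(x)\le(T^{t_z}U)(x)\le(Tf)(x).$$

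It remains to exclude condition 3. Together with the Lipschitz property, it gives a neighbor $y$ of $x$ with $U(y)\ge U(x)+2\sigma$. Follow the fastest policy to $y$, with states $X_i$ and arrival time $\zeta$. Until arrival, $D(X_i,y)+i$ is a martingale, whose increments have conditional variance at most $4\sigma^2$ by (2). Hence $E\zeta\le\sigma$ and $E\zeta^2\le\sigma^2+4\sigma^3\le5\sigma^3$. For $X=X_{\min(\zeta,\ell)}$,
$$E\,d(X,y)\le E\,D(X,y)=E(\zeta-\ell)_+\le\frac{E\zeta^2}{4\ell}<\frac12.$$
By (1), $f(x)\ge EU(X)-\sigma>U(y)-2\sigma\ge U(x)$, a contradiction.

Therefore $f\le\max(g,Tf)$ and $f\ge U_H\ge V_g^*-\epsilon\Gamma$. The descent reads each entry of (8) once and takes one closure per layer. The last stage costs $O(m\ell)$. All of this fits within (4). Letting $k$ grow slowly gives the bound $m^{1+o(1)}$. □

## 6 Planning at Short Horizons

Theorems 1 and 3 both require a horizon of order at least $\log n$. We now show that this is necessary. The library may contain arbitrary options, and primitive actions are included free of charge.

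**Theorem 5 (Lower Bound).** *For every $\alpha\ge1$ there is $c_\alpha>0$ such that the following holds for all large $n$. Let $\tau\ge13$ and $10\le\Gamma\le c_\alpha\tau\ln n$. There is a $\tau$-reversible MDP, with at most $n$ states, zero rewards and recovery time $\tau$, in which every library of size at most $n^\alpha$ has a task $g$ and a state $s$ with*
$$V_g^*(s)-V_h(s)\ge\frac{\Gamma}{110}-\frac h2\qquad\text{for all }h.$$

*Proof.* Put
$$p=\min(\tau/13,\ \Gamma/5),\qquad M=\lfloor\Gamma/(5p)\rfloor,\qquad K=\lceil50\alpha\ln n\rceil+1.$$
Then $p,M\ge1$ and $\Gamma/10\le Mp\le\Gamma/5$.

A state consists of a *context* $j\in\{1,\dots,K\}$ and a multiset of at most $M$ *tokens* from $\{1,\dots,K\}\times\{+,-\}$. In one step, the agent may set the context, discard a token, or *bet* on a sign. A bet in context $j$ adds the token with that context and sign with probability $1/p$, if there is room. Independently, it redraws the context uniformly.

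Since $M\le\max(1,3c_\alpha\ln n)$, the number of states is
$$K\binom{2K+M}{M}\le K\Big(\frac{e(2K+M)}M\Big)^M\le n$$
for small $c_\alpha$ and large $n$.

Discarding a token and setting the context takes two steps. Acquiring a chosen token and then setting the context takes at most $2p+1$ expected steps. So the MDP is $\tau$-reversible. Going from one outcome of a bet to another requires an acquisition with probability at most $1/p$. Hence $D(Y,Y')\le2p+1\le\tau$ and $ED(Y,Y')^2\le4+(2p+1)^2/p\le\tau$.

For $\xi\in\{+,-\}^K$, call a token or a bet in context $j$ *correct* if its sign is $\xi_j$. Define the task
$$g=0.6\,\Gamma+p\cdot(\text{number of correct tokens})\le0.8\,\Gamma.$$
For any behavior started in $s$ and stopped at a time $\zeta\le\infty$,
$$E\gamma^\zeta g(X_\zeta)-g(s)=E\sum_{t<\zeta}\gamma^t\Big[\gamma\big(g(X_{t+1})-g(X_t)\big)-g(X_t)/\Gamma\Big].\tag{11}$$

Start with no tokens and bet correctly until $M$ are held. Each bracket has conditional mean at least $0.9-0.8$. The time $\zeta$ is a sum of $M$ independent geometric variables of mean $p$, so $E\gamma^\zeta\le(1+p/\Gamma)^{-M}\le10/11$. Thus $V_g^*(s)\ge g(s)+\Gamma/110$ at such a start state, for every $\xi$.

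Now fix one option of the library and its start state. Count step $t$ of its execution with weight $\gamma^t$, and take expectations. Let $\ell$ be the weight of all its steps. Call a bet *fresh* if the preceding step of the same execution was also a bet. Let $\nu(j,\pm)$ be the weights of the fresh bets of each kind, and $F$ their sum. These numbers do not depend on $\xi$. Since bets redraw the context,
$$\nu(j,+)+\nu(j,-)\le\ell/K.$$
Every other bet is the first step or follows a step that is not a bet. The weight $Q$ of these bets therefore satisfies $Q\le1+(\ell-F-Q)$.

Choose $\xi$ uniformly. By Hoeffding's inequality, $\sum_j\nu(j,\xi_j)$ exceeds $F/2+\ell/10$ with probability at most $e^{-K/50}<n^{-\alpha}$. So for some $\xi$, in every option of the library, the correct bets have weight at most
$$\frac F2+\frac\ell{10}+\frac{1+\ell-F}2=0.6\,\ell+\frac12.$$
Since $g\ge0.6\,\Gamma$, equation (11) gives $\mathbf p_o\cdot g\le g(s)+1/2$ for all $s$ and $o\in\mathcal O_s$. Primitive actions satisfy this too. Each $\mathbf p_o$ is nonnegative with sum at most one, so induction gives $V_h\le g+h/2$. □

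Theorems 1 and 5 locate the threshold up to constant factors. Fix the accuracy $\Gamma/220$. Below a small multiple of $\tau\ln n$, a library of polynomial size can need $\Omega(\Gamma)$ iterations, which primitive actions already achieve. Above a large multiple, some library of size $O(n^2)$ needs only one.

## 7 Illustrations

In the gridworlds of [16], an action has its intended effect with probability $2/3$. Moving toward a target therefore reduces the distance to it by at least $1/3$ in expectation. Every connected maze with these dynamics is $3$-reversible, however its walls are arranged.

Balls in a maze satisfy $|B(x,L)|\le(2L+1)^2$. We may thus take $L=O(\epsilon^{-2}\ln(1/\epsilon))$ in (3), and the factor $\ln n$ disappears from the hypothesis of Theorem 3. For shorter horizons, primitive actions converge quickly. So for every maze, reward function and discount rate, a library of size $O(kn^{1+1/k})$ solves all tasks to accuracy $\epsilon\Gamma$ in $\epsilon^{-O(k)}$ iterations. This count is independent of the size of the maze.

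For comparison, let the maze have diameter $\Delta=\Omega(\sqrt n)$. Take $r=0$, $\Gamma=6\Delta$ and $g=\Gamma\mathbf 1_y$, with $d(s,y)=\Delta$. By (1), $V_g^*(s)\ge\Gamma/2$. Primitive value iteration leaves the value of $s$ at zero for $\Delta-1$ iterations.

The same drift argument applies to any connected undirected graph on which a chosen move succeeds with probability at least $1-\beta>1/2$, and otherwise the agent moves by at most one edge. It gives $\sigma=1/(1-2\beta)$. This includes expanders, and the noisy Tower of Hanoi dynamics of [18], where $\sigma=5$ suffices.

## 8 Discussion

Closed-loop options were introduced because fixed action sequences fail under noise [16]. Theorem 2 shows how much feedback is needed when noise can be corrected. Feedback inside options that plan about $\tau\log n$ steps ahead is enough, and above that scale a fixed sequence of options is near-optimal. In reversible environments, suitable options can be found in almost-linear time. They then repay their cost on a single long-horizon task, and remain useful for every other assignment of terminal values.

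The results have three main limitations. The error is a fraction of the value range, and its cost grows as a power of $1/\epsilon$, so they do not give fast exact solutions. The constants are large and have not been optimized. The library depends on the running reward and the discount rate, and the dynamics are assumed known.

It remains open whether almost-linear-time planning is possible with bounded recovery time alone, without reversibility, and whether the layers can be learned efficiently from experience.
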